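\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\Qn}{\mathbb Q_n(\star,\ep_1,\ep_2)}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Eigenvalue embedding for structured quadratic matrix polynomials:
a proof by factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent{\bf Abstract.}
In this paper, we give a short proof of the no spillover theorem of Ganai and
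Adhikari for symmetric, Hermitian, $\star$-even and $\star$-odd quadratic matrix
polynomials. Their explicit perturbation is defined whenever a certain auxiliary
matrix is nonsingular. It produces a new invariant pair, keeps the invariant pairs
that meet a spectral separation condition, and preserves the structure under a
symmetry condition on the data. We write the perturbation as a product of two
pencils. Both statements on invariant pairs then follow from one observation: an
invariant pair survives multiplication on the left. No orthogonality relation or
Sylvester equation is needed. The factorization also gives the determinant of the
perturbed polynomial, and so decides when that polynomial is regular.

\medskip\noindent{\bf Keywords.} Invariant pair, no spillover, eigenvalue
embedding, factorization, Brauer shift

\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A29, 65F18
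\par}

\section{Introduction}

In this paper, we revisit the \emph{structure-preserving eigenvalue embedding
problem} (SEEP). One has to move a few known eigenvalues of a quadratic matrix
polynomial to prescribed places, without disturbing the symmetry of its
coefficients or its remaining, unknown, eigenpairs. The problem comes from the
updating of finite element models $M\ddot x+D\dot x+Kx=0$.

Let $\K$ be $\R$ or $\C$. For a possibly rectangular matrix polynomial
$A(\lam)=\sum_j\lam^jA_j$, and matrices $X$ and $\Lam$ of compatible sizes with
$\Lam$ square, put
\[
A(X,\Lam):=\sum_jA_jX\Lam^j .
\]
We call $(X,\Lam)$ an \emph{invariant pair} of $A$ if $A(X,\Lam)=0$; see \cite{BK}.
As in \cite{GA}, no rank condition is imposed. Fix $\star\in\{*,T\}$ (conjugate
transpose or transpose) and $\ep_1,\ep_2\in\{1,-1\}$. Let $\Qn$ consist of the
polynomials $Q(\lam)=\lam^2M+\lam D+K\in\K^{n\times n}[\lam]$ with
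\[
M^\star=\ep_1M,\qquad D^\star=\ep_2D,\qquad K^\star=\ep_1K .
\]
The signs $(1,1)$, $(1,-1)$ and $(-1,1)$ give the symmetric or Hermitian, the
$\star$-even and the $\star$-odd polynomials, respectively. Ganai and Adhikari
\cite{GA} approach the SEEP through the following problem.

\medskip
\textbf{(P) (No spillover update)} Given an invariant pair $(X_c,\Lam_c)$ of
$Q\in\Qn$ and a target $(X_a,\Lam_a)$ of the same size, construct
$Q_\triangle\in\Qn$ with the invariant pair $(X_a,\Lam_a)$. A second invariant pair
$(X_f,\Lam_f)$ of $Q$ has to be retained, but may not be used in the construction.
\medskip

Explicit updates for real symmetric polynomials were found by Carvalho et al.\
\cite{CDLW}, by Chu, Chu and Lin \cite{CCL}, and by Kuo and Datta \cite{KD}. Mao
and Dai \cite{MD} treated gyroscopic systems, and Adhikari et al.\ \cite{ADGK}
treated structured pencils. One route to such formulas is a spectral decomposition
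of the whole polynomial; see \cite{Lan}, and \cite{ZWM,ZY} for recent work on
structured decompositions. The main result of \cite{GA} (Theorem 3.8, with its
special case Theorem 3.6) needs no such decomposition. It gives sufficient
conditions and a formula for a solution of \textbf{(P)} with $X_a=X_cP$, for all
the above structures at once. Its proof first derives a Sylvester equation linking
two invariant pairs and deduces an orthogonality relation. It then expands the
residuals of the fixed pair and of the target pair separately.

Our contribution is a simpler proof of that theorem in its full generality. We show
that $Q_\triangle(\lam)$ is a rational left multiple of $Q(\lam)$, and that
$Q_\triangle(\lam)X_c$ is a left multiple of $\lam I-P\Lam_aP^{-1}$. The two
invariant pairs are read off from the right-hand factors. As a by-product we obtain
$\det Q_\triangle$, which is not computed in \cite{GA}.

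Moving eigenvalues by a rational factor is a known technique. The closest work in
method is the extension of Brauer's theorem \cite{Br} by Bini and Meini
\cite[Theorem 3.2]{BM}, who multiply a matrix polynomial by
$I+X(\lam I-\Lam)^{-1}Y$ with a constant matrix $Y$. Their shift does not in
general preserve the structures considered here. What we observe is that the update
of \cite{GA} has the same form with a pencil in place of $Y$, and that it factors
from both sides.

The paper is arranged as follows. Section 2 contains the one lemma that we need,
and Section 3 states and proves the theorem. The rest is not used in that proof:
Section 4 draws consequences for the SEEP, and Section 5 gives two examples.

\medskip
\textbf{Notation.} We write $\ep=\ep_1\ep_2$, and $\sigma(\Lam)\subset\C$ for the
spectrum of $\Lam$. For $z\in\C$, $z^\star$ means $\bar z$ if $\star=*$ and $z$ if
$\star=T$. A matrix $A$ is \emph{$\ep_1$-symmetric} if $A^\star=\ep_1A$; so is then
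every matrix $B^\star AB$. The argument $\lam$ is often omitted.

\section{Invariant pairs of left multiples}

An eigenpair of $B(\lam)$ is plainly an eigenpair of $F(\lam)B(\lam)$, unless the
eigenvalue is a pole of $F$. The same is true of invariant pairs. This belongs to
the classical divisibility theory of matrix polynomials (compare \cite{GLR}), and
we include the proof.

\begin{lemma}\label{lem}
Let $A$ and $B$ be matrix polynomials with $A=FB$, where $F$ is a rational matrix
with no pole in $\sigma(\Lam)$. If $B(X,\Lam)=0$, then $A(X,\Lam)=0$.
\end{lemma}

\begin{proof}
Let $d$ be the least common denominator of the entries of $F$, and write
$dF=\sum_i\lam^iF_i$ and $B=\sum_j\lam^jB_j$. Evaluating $dA=(dF)B$ at $(X,\Lam)$
gives
\[
A(X,\Lam)\,d(\Lam)=\sum_{i,j}F_iB_jX\Lam^{j+i}=\sum_iF_i\,B(X,\Lam)\,\Lam^i=0 .
\]
The matrix $d(\Lam)$ is nonsingular, because $d$ has no zero in $\sigma(\Lam)$.
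\end{proof}

To express the structure we use the usual adjoint of a matrix polynomial,
\[
A^\sharp(\lam):=\sum_j(\ep\lam)^jA_j^\star .
\]
Clearly $A^{\sharp\sharp}=A$ and $(AB)^\sharp=B^\sharp A^\sharp$, and a quadratic
$Q$ lies in $\Qn$ exactly when $Q^\sharp=\ep_1Q$.

\section{Preserving invariant pairs under structured perturbations}

The following is \cite[Theorem 3.8]{GA}, and its case $P=I$ is
\cite[Theorem 3.6]{GA}. The standing assumption of \cite{GA} that $M$ is
nonsingular is not needed.

\begin{theorem}[Ganai and Adhikari]\label{main}
Let $(X_c,\Lam_c)\in\K^{n\times p}\times\K^{p\times p}$ be an invariant pair of
$Q(\lam)=\lam^2M+\lam D+K\in\Qn$. Let $\Lam_a,P\in\K^{p\times p}$ with $P$
nonsingular, and set $\Theta=P\Lam_aP^{-1}$,
\begin{align*}
S&=X_c^\star MX_c\Lam_c+\ep\Lam_c^\star X_c^\star MX_c+X_c^\star DX_c,\\
R&=X_c^\star MX_c\Theta+\ep\Lam_c^\star X_c^\star MX_c+X_c^\star DX_c .
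\end{align*}
Assume that $R$ is nonsingular. Put $Z=(\Lam_c-\Theta)R^{-1}$ and
$Q_\triangle=Q+\lam^2\triangle M+\lam\triangle D+\triangle K$, where
\begin{align*}
\triangle M&=MX_cZX_c^\star M,\\
\triangle D&=MX_cZ(\ep\Lam_c^\star X_c^\star M+X_c^\star D)
             +(MX_c\Lam_c+DX_c)ZX_c^\star M,\\
\triangle K&=(MX_c\Lam_c+DX_c)Z(\ep\Lam_c^\star X_c^\star M+X_c^\star D).
\end{align*}
Then:
\begin{itemize}
\item[$(a)$] $(X_cP,\Lam_a)$ is an invariant pair of $Q_\triangle$;
\item[$(b)$] every invariant pair $(X_f,\Lam_f)$ of $Q$ with
$\sigma(\Lam_c)\cap\sigma(\ep\Lam_f^\star)=\emptyset$ is an invariant pair of
$Q_\triangle$;
\item[$(c)$] if $S\Theta$ is $\ep_1$-symmetric, then $Q_\triangle\in\Qn$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $X=X_c$, $\Lam=\Lam_c$ and $G=X^\star MX$, and consider the pencils
\[
U=MX(\lam I+\Lam)+DX,\qquad
V=\ep_2U^\sharp=(\lam I+\ep\Lam^\star)X^\star M+X^\star D .
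\]
They satisfy
\begin{equation}\label{fac}
Q_\triangle=Q+UZV,\qquad QX=U(\lam I-\Lam),\qquad
X^\star Q=(\lam I-\ep\Lam^\star)V .
\end{equation}
The first identity is the definition of $Q_\triangle$, the second says that
$KX=-MX\Lam^2-DX\Lam$, and the third is obtained by applying $\sharp$ to the second.

$(a)$ Since $VX=R+G(\lam I-\Theta)$ and $ZR=\Lam-\Theta$, we have
\begin{equation}\label{small}
\lam I-\Lam+ZVX=(I+ZG)(\lam I-\Theta).
\end{equation}
By \eqref{fac}, multiplication by $U$ on the left turns this into
$Q_\triangle X=U(I+ZG)(\lam I-\Theta)$. The last factor has the invariant pair
$(P,\Lam_a)$, so Lemma \ref{lem} gives $Q_\triangle(XP,\Lam_a)=0$.

$(b)$ By \eqref{fac},
\[
Q_\triangle=\bigl[I+UZ(\lam I-\ep\Lam^\star)^{-1}X^\star\bigr]\,Q .
\]
The poles of the bracket lie in $\sigma(\ep\Lam^\star)$. This set is disjoint from
$\sigma(\Lam_f)$, as we see by applying the involution $z\mapsto\ep z^\star$ to the
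hypothesis. So Lemma \ref{lem} gives $Q_\triangle(X_f,\Lam_f)=0$.

$(c)$ Put $E=\Lam-\Theta=ZR$. Then $R=S-GE$ and $S^\star=\ep_2S$, while
$X^\star Q(X,\Lam)=0$ reads
\begin{equation}\label{SL}
S\Lam=\ep\Lam^\star G\Lam-X^\star KX .
\end{equation}
Therefore
\[
\ep_2R^\star ZR=(S-\ep E^\star G)E
=\ep\Lam^\star G\Lam-X^\star KX-S\Theta-\ep E^\star GE .
\]
Each of the last four terms is $\ep_1$-symmetric. As $R$ is nonsingular, $Z$ is
$\ep_1$-symmetric too. Hence $Q_\triangle=Q+\ep_2UZU^\sharp$ satisfies
$Q_\triangle^\sharp=\ep_1Q_\triangle$.
\end{proof}

\begin{remark}
The simplification lies mainly in $(a)$ and $(b)$. There Lemma \ref{lem} replaces
the orthogonality relation \cite[Proposition 2.2]{GA}, the uniqueness theorem for
Sylvester equations behind it, and both expansions of residuals. Part $(c)$
condenses the corresponding computation in \cite{GA}, from which we take the use of
$R=S-GE$. Identity \eqref{SL} frees that step from the Sylvester equation as well.
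The grouping of terms in $\triangle D$ and $\triangle K$ appears, for two real
structures, in \cite[Remarks 4.2 and 4.3]{GA}.
\end{remark}

\section{Consequences for the SEEP}

Invariant pairs alone do not determine the spectrum of $Q_\triangle$, whose
determinant might vanish identically. The factorization settles this point, by the
determinant argument of \cite[Theorem 3.2]{BM}. Recall that a square matrix
polynomial is \emph{regular} if its determinant is not the zero polynomial.

\begin{corollary}\label{det}
In the setting of Theorem \ref{main},
\[
\det Q_\triangle(\lam)=\frac{\det S}{\det R}\cdot
\frac{\det(\lam I-\Lam_a)}{\det(\lam I-\Lam_c)}\cdot\det Q(\lam).
\]
In particular, $Q_\triangle$ is regular if and only if $Q$ is regular and $S$ is
nonsingular.
\end{corollary}

\begin{proof}
We keep the notation of the preceding proof. By \eqref{fac},
$Q_\triangle=Q\,[I+X(\lam I-\Lam)^{-1}ZV]$. By the rule $\det(I+AB)=\det(I+BA)$
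and \eqref{small}, the bracket has the same determinant as
$(\lam I-\Lam)^{-1}(I+ZG)(\lam I-\Theta)$. Finally, $\det(I+ZG)=\det(I+GZ)$ and
$(I+GZ)R=S$.
\end{proof}

Next we turn to simple eigenvalues, with targets that are paired in the same way as
the eigenvalues they replace. Consider the equation
\begin{equation}\label{H}
H\Lam_c=\ep\Lam_c^\star H .
\end{equation}
It is solved by $H=S$, since $S^\star=\ep_2S$ and $S\Lam_c$ is $\ep_1$-symmetric by
\eqref{SL}.

\begin{corollary}\label{seep}
In the setting of Theorem \ref{main}, let $Q$ be regular. Suppose that a
nonsingular $W\in\C^{p\times p}$ gives $W^{-1}\Lam_cW=\diag(\lam_i^c)$ and
$W^{-1}\Lam_aW=\diag(\lam_i^a)$, and that
\begin{enumerate}
\item the $\lam_i^c$ are distinct simple eigenvalues of $Q$, and the columns $x_i$
of $X_cW$ are nonzero;
\item $\lam^c_{\pi(i)}=\ep(\lam_i^c)^\star$ and
$\lam^a_{\pi(i)}=\ep(\lam_i^a)^\star$ for some permutation $\pi$ and all $i$;
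\item $H=P^\star SP$ solves \eqref{H}, as it does for $P=I$.
\end{enumerate}
Then $Q_\triangle\in\Qn$ is regular. Its finite eigenvalues, with multiplicities,
are those of $Q$ with each $\lam_i^c$ replaced by $\lam_i^a$. Every eigenpair of
$Q$ with eigenvalue in $\C\setminus\sigma(\Lam_c)$ is an eigenpair of $Q_\triangle$.
\end{corollary}

\begin{proof}
Equation \eqref{H} says that $W^\star HW$ vanishes outside the positions
$(i,\pi(i))$. By condition 2 it implies
$H\Lam_a=\ep\Lam_a^\star H=\ep_1(H\Lam_a)^\star$. Since
$H\Lam_a=P^\star(S\Theta)P$, Theorem \ref{main}$(c)$ gives $Q_\triangle\in\Qn$.

The matrix $W^\star SW$ also vanishes outside these positions. For $j=\pi(i)$ its
$(i,j)$ entry is $x_i^\star Q'(\lam_j^c)x_j$. Here $x_i^\star$ and $x_j$ are left
and right null vectors of $Q(\lam_j^c)$. As the eigenvalue is simple,
$\adj Q(\lam_j^c)$ is a multiple of $x_jx_i^\star$, and
$0\ne(\det Q)'(\lam_j^c)=\tr\bigl(\adj Q(\lam_j^c)\,Q'(\lam_j^c)\bigr)$ shows that
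the entry is nonzero. So $S$ is nonsingular, and Corollary \ref{det} gives the
eigenvalues. The last assertion is Theorem \ref{main}$(b)$ over $\C$.
\end{proof}

\begin{remark}[Recovery of the parameter matrices of Ganai and Adhikari]
Corollary 4.1 of \cite{GA} lists matrices $P=\diag(P_j)$ for block diagonal
$\Lam_c$ and $\Lam_a$ that satisfy conditions 1 and 2. There $\pi$ preserves each
block, so $S=\diag(S_j)$, and condition 3 can be checked on the blocks
$H_j=P_j^\star S_jP_j$. Every listed block is of one of three kinds. Below, $a$ and
$b$ are real parameters.

(i) $P_j$ is a scalar matrix, or $\star=T$ and $S_j$ is skew-symmetric of order
$2$. Then $H_j$ is a multiple of $S_j$, and so solves \eqref{H}.

(ii) $\star=*$ and, for some $\alpha\in\C$ and $\delta\neq0$ with
$\bar\delta=-\ep\delta$,
\[
S_j=\mat{0&\alpha\\ \ep_2\bar\alpha&0},\qquad
P_j=\mat{\sqrt{\ep_1}\,\alpha a&b/\delta\\
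         -\ep_1a/\delta&\sqrt{\ep_1}\,\bar\alpha b}.
\]
Here \eqref{H} asks that $H_j$ have zero diagonal. A column $(u,v)^T$ of $P_j$
yields the diagonal entry $w+\ep_2\bar w$, where $w=\bar u\alpha v$. For both
columns $w$ is a real multiple of $\sqrt{\ep_1}/\delta$, so $\bar w=-\ep_2w$.

(iii) $\K=\R$, $\star=T$, and the block of $\Lam_c$ is
$L=\left[\begin{smallmatrix}s&t\\-t&s\end{smallmatrix}\right]$ with $t\ne0$ (for
$\ep_1=\ep_2=1$) or $\diag(L,-L)$ with $st\ne0$ (for $\ep=-1$). Put
$J=\left[\begin{smallmatrix}0&1\\ \ep_2&0\end{smallmatrix}\right]$. On this block,
the solutions of \eqref{H} with $H^T=\ep_2H$ are the matrices $C$, respectively
$J\otimes C$, with $CL=L^TC$, that is, with $C$ symmetric of trace zero. Let $S_j$
correspond to
$C=\left[\begin{smallmatrix}\alpha&\beta\\ \beta&-\alpha\end{smallmatrix}\right]$.
The number $\gamma_j$ of \cite{GA} is then
$(1,-\mathrm i)\,C\,(1,-\mathrm i)^T=2\alpha-2\mathrm i\beta$, and the listed $P_j$
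is $N$, respectively $J\otimes N$, where
\[
N=\mat{a&\beta a/\alpha-\alpha/2\\ \beta a/\alpha+\alpha/2&-a}\ \ (\alpha\ne0),
\qquad N=\mat{a&1\\-a&a^2}\ \ (\alpha=0).
\]
Thus $H_j$ corresponds to $N^TCN$. In terms of the rows $r_1,r_2$ of $N$, its trace
is $\alpha(\|r_1\|^2-\|r_2\|^2)+2\beta\,r_1\cdot r_2$. For $\alpha\ne0$ this is
$\alpha(-2\beta a)+2\beta(a\alpha)=0$. For $\alpha=0$ it vanishes because
$r_1\cdot r_2=0$.
\end{remark}

\section{Examples}

Both examples are real symmetric, use $P=I$, and can be checked by hand.

\begin{example}
Take $M=I_2$, $D=\diag(1,0)$ and
$K=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, so that
$\det Q=\lam(\lam^3+\lam^2+2\lam+1)$. We move the eigenvalue $\Lam_c=0$, with
$X_c=(1,1)^T$, to $\Lam_a=-1/3$. Here $S=1$, $R=1/3$, $Z=1$ and
$U=V^T=(\lam+1,\lam)^T$. Hence
\[
Q_\triangle=Q+UU^T=
\mat{2\lam^2+3\lam+2&\lam^2+\lam-1\\ \lam^2+\lam-1&2\lam^2+1}.
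\]
One finds $Q_\triangle X_c=(3\lam+1)U$ and
$\det Q_\triangle=(3\lam+1)(\lam^3+\lam^2+2\lam+1)$, as predicted.
\end{example}

\begin{example}
Take $Q=\diag(\lam^2,\lam^2-4)$, $X_c=(1,0)^T$, $\Lam_c=0$, $X_f=(0,1)^T$,
$\Lam_f=2$ and $\Lam_a=1$. Then $M=I_2$, $R=1$ and $S=0$, and all the hypotheses in
Theorem \ref{main} hold. Yet $Q_\triangle=\diag(0,\lam^2-4)$ is not regular. So the
condition on $S$ in Corollary \ref{det} does not follow from those hypotheses.
\end{example}

\noindent{\bf Conclusion.}
The perturbation of Ganai and Adhikari equals $UZV$, where $U$ and $V$ are the
quotients of $QX_c$ and $X_c^\star Q$ by their known linear factors. The first
quotient yields the new invariant pair, and the second yields the absence of
spillover.

\begin{thebibliography}{99}\small

\bibitem{ADGK} B. Adhikari, B. N. Datta, T. Ganai and M. Karow, Updating structured
matrix pencils with no spillover effect on unmeasured spectral data and deflating
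pair, arXiv:2003.03150, 2020.

\bibitem{BK} T. Betcke and D. Kressner, Perturbation, extraction and refinement of
invariant pairs for matrix polynomials, \emph{Linear Algebra Appl.} 435 (2011).

\bibitem{BM} D. A. Bini and B. Meini, Generalization of the Brauer theorem to matrix
polynomials and matrix Laurent series, arXiv:1512.07118, 2015.

\bibitem{Br} A. Brauer, Limits for the characteristic roots of a matrix. IV,
\emph{Duke Math. J.} 19 (1952), 75--91.

\bibitem{CDLW} J. B. Carvalho, B. N. Datta, W.-W. Lin and C.-S. Wang, Symmetry
preserving eigenvalue embedding in finite-element model updating of vibrating
structures, \emph{J. Sound Vib.} 290 (2006).

\bibitem{CCL} D. Chu, M. Chu and W.-W. Lin, Quadratic model updating with symmetry,
positive definiteness, and no spill-over, \emph{SIAM J. Matrix Anal. Appl.} 31
(2009).

\bibitem{GA} T. Ganai and B. Adhikari, Eigenvalue embedding problem for quadratic
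regular matrix polynomials with symmetry structures, arXiv preprint, April 2021.
Statement numbers refer to this version.

\bibitem{GLR} I. Gohberg, P. Lancaster and L. Rodman, \emph{Matrix Polynomials},
Academic Press, New York, 1982.

\bibitem{KD} Y.-C. Kuo and B. N. Datta, Quadratic model updating with no spill-over
and incomplete measured data: existence and computation of solution,
\emph{Linear Algebra Appl.} 436 (2012).

\bibitem{Lan} P. Lancaster, Model-updating for symmetric quadratic eigenvalue
problems, MIMS EPrint 2006.407, University of Manchester, 2006.

\bibitem{MD} X. Mao and H. Dai, Structure preserving eigenvalue embedding for
undamped gyroscopic systems, \emph{Appl. Math. Model.} 38 (2014).

\bibitem{ZWM} K. Zhao, X. Wang and X. Ma, A new approach for the model updating of
$(\star,\epsilon)$-palindromic systems with no spill-over, arXiv:2605.00328, 2026.

\bibitem{ZY} K. Zhao and S. Yuan, Spectral decomposition of
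$(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials, arXiv:2606.07176,
2026.

\end{thebibliography}
\end{document}
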